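\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\T{{\rm T}}
\def\cO{{\cal O}}
\def\cF{{\cal F}}
\def\cN{{\cal N}}
\def\cW{{\cal W}}
\def\cP{{\cal P}}
\def\cQ{{\cal Q}}
\def\cV{{\cal V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Arc-Search Infeasible-Interior-Point Algorithm for Convex Quadratic Programming with Iteration Bounds Independent of $L$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an interior-point algorithm for convex quadratic programming and monotone linear complementarity problems that searches along parabolas. From a centered point that is feasible or dominates a solution, it finds an exact solution in a number of iterations bounded in terms of the dimension $n$ alone. No path-following method with straight steps has such a bound, even for $n=2$. On every instance, the algorithm is within a factor polynomial in $n$ and $d$ of every method that follows the same path with rational arcs of degree $d$. For a separable objective it needs $\cO(n^{2.5}\ln(2n\kappa))$ iterations from a feasible start and $\cO(n^{3}\ln(2n\kappa))$ from an infeasible one, where $\kappa$ depends only on the constraint matrix.
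\end{abstract}

{\bf Keywords:} arc-search, infeasible-interior-point method, convex quadratic programming, straight line complexity.

\section{Introduction}

The iteration bounds of most interior-point methods contain a factor $L$, which measures the accuracy or the length of the data. Higher-order methods \cite{mar,meh} move along curves in order to take longer steps. Yang \cite{yang} used ellipses for convex quadratic programming. Yang and Yamashita \cite{yy} proved an $\cO(nL)$ bound for linear programming with ellipses and an infeasible start, and have since treated semidefinite programming \cite{yy26}. The bounds of \cite{yang,yy} equal those known for straight steps. They leave open how much a curved step can gain over a whole run, and which curves are needed.

For linear programming, straight steps suffice to remove $L$. Vavasis and Ye \cite{vy} obtained a bound that depends only on the constraint matrix. Dadush et al.\ \cite{dhnv} improved it to $\cO(n^{2.5}\ln n\ln(n+\kappa))$, where $\kappa$ is the circuit imbalance of that matrix. Allamigeon et al.\ \cite{adlnv} gave a method that needs $\cO(2^nn^{1.5}\ln n)$ iterations. It is within a factor $\cO(n^{1.5}\ln n)$ of every polygonal trajectory in a wide neighborhood of the central path. Their notion of straight line complexity has led to strongly polynomial algorithms for classes of linear programs \cite{dknov}.

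We know of no such results for a quadratic objective. There, variables can decrease like the square root of the duality measure $\mu$, which slows first-order methods down to linear convergence \cite{mw}. Superlinear convergence can be restored, in particular by using $\sqrt\mu$ as the parameter \cite{miz,swm,sturm}; see \cite{mst} for semidefinite programming. An exact solution can be found by rounding \cite{iprt}. Both remedies take effect only after $\mu$ falls below a threshold that depends on the data. Among combinatorial methods, the bound in \cite{gs} depends on the Hessian, while V\'egh \cite{vegh} gave a strongly polynomial algorithm for separable quadratic network flows.

We show that arcs are necessary to remove $L$ in convex quadratic programming, and that arcs of degree two are sufficient. Our algorithm keeps the $\cO(nL)$ bound of \cite{yy} and has three further properties.
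\begin{itemize}
\item For separable objectives, it has a bound of Vavasis--Ye type that is independent of the Hessian, the costs and the right-hand side (Theorem \ref{separable}).
\item It stops at an exact solution after a number of iterations that is bounded in terms of $n$. From a feasible start, this number is also bounded in terms of the lengths of pivoting paths (Theorem \ref{finite}).
\item Rational arcs of degree $d$ can improve on it by at most a factor polynomial in $n$ and $d$ (Theorem \ref{degree}).
\end{itemize}
The plan of approximating the path one coordinate at a time and amortizing over the breakpoints comes from \cite{adlnv}. The use of circuits to count breakpoints follows \cite{dknov}. Our step is built from a well-conditioned basis instead of a least-squares problem, and is analyzed through bases of maximum volume. We count exact arithmetic operations and square roots, and do not bound the bit length of the iterates.

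Section 2 states the problem and shows that straight steps fail. Section 3 gives the algorithm, and Section 4 proves a general iteration bound. Section 5 derives the three properties. Section 6 concludes.

\section{Problem Descriptions}

Consider
\begin{equation}\label{QP}
\min\ c^\T x+\tfrac12x^\T Hx\quad\mbox{subject to}\quad Ax=b,\ x\ge0,
\end{equation}
where $x\in\R^n$, $A$ has full row rank, and $H$ is positive semidefinite. Its optimality conditions are $Ax=b$, $A^\T y+s-Hx=c$, $(x,s)\ge0$ and $x\circ s=0$. Here $\circ$ is the entrywise product. Quotients of vectors are also entrywise, $e$ is the vector of ones, $e_i$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. For $z=(x,s)$ and $z'=(x',s')$ put
\[
\ip z{z'}=x^\T s'+s^\T x'.
\]
Eliminating $y$ gives a problem of the form
\begin{equation}\label{LCP}
Bz=q,\qquad z\ge0,\qquad x\circ s=0,
\end{equation}
where $B\in\R^{n\times2n}$ has rank $n$ and
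\begin{equation}\label{mono}
\ip uu\ge0\quad\mbox{for all }u\in\ker B.
\end{equation}
For (\ref{QP}) we have $\ker B=\{(h,Hh+A^\T y):Ah=0\}$. We work with (\ref{LCP})--(\ref{mono}), which covers every monotone linear complementarity problem.

Let $z^0>0$, $\mu_0=(x^0)^\T s^0/n$ and $r=(Bz^0-q)/\mu_0$. Fix $W\ge2$. For $0\le\mu\le\mu_0$ define
\begin{align*}
\cF(\mu)&=\{z\ge0: Bz=q+\mu r\},\\
\cN(\theta,\mu)&=\{z\in\cF(\mu):\|x\circ s-\mu e\|\le\theta\mu\},\\
\cW(\mu)&=\{z\in\cF(\mu):\mu/W\le x_is_i\le W\mu\mbox{ for all }i\}.
\end{align*}
The \emph{wide neighborhood} is the union of the sets $\cW(\mu)$, $0<\mu\le\mu_0$. As in \cite{yy}, we assume that
\begin{equation}\label{start}
z^0\in\cN(\tfrac18,\mu_0),\qquad z^*\le\rho z^0
\end{equation}
for some solution $z^*$ of (\ref{LCP}) and some $\rho\ge1$. Put
\[
\Lambda=\sqrt n\ \mbox{ if }r=0,\qquad \Lambda=\rho^2n\ \mbox{ otherwise}.
\]
If $r=0$, then (\ref{mono}) gives $\ip{z^*}{z^0}\le n\mu_0$, and we take $\rho=2n$. If $z^0=\zeta e$ with $\zeta\ge\|z^*\|_\infty$, we take $\rho=1$. For integer $B$ and $q$, Hadamard's bound supplies such a $\zeta$ in $\cO(n^2)$ operations, because some solution is a vertex of $\cF(0)$. The bounds in Section 5 do not depend on $\zeta$.

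The point
\[
w(\mu)=(\mu/\mu_0)z^0+(1-\mu/\mu_0)z^*
\]
lies in $\cF(\mu)$ and is positive for $\mu>0$. Hence $\cF(\mu)$ contains a unique point $z(\mu)$ with $x(\mu)\circ s(\mu)=\mu e$ \cite{kmny,tt}. These points form the central path. From (\ref{start}) we get
\begin{equation}\label{wbound}
z^*\le\rho w(\mu),\qquad \ip{w(\mu)}{w(\mu)}\le4\rho n\mu.
\end{equation}
Two positive numbers are \emph{within a factor} $C$ if their ratio lies in $[1/C,C]$.

\begin{lemma}\label{basic}
Let $0<\mu\le\mu_0$, $z\in\cF(\mu)$ and $\gamma=n+x^\T s/\mu$.
\begin{itemize}
\item[(i)] $\ip z{w(\mu)}\le x^\T s+2\rho n\mu$.
\item[(ii)] Both $x_i/x_i(\mu)$ and $s_i/s_i(\mu)$ lie in $[x_is_i/(\gamma\mu),\gamma]$. If $z\in\cN(\frac18,\mu)$, each $z_j$ is therefore within a factor $3n$ of $z_j(\mu)$.
\item[(iii)] If $z\in\cN(\frac14,\mu)$ and $u=(u^x,u^s)\in\ker B$, then
$\|u/z\|\le\frac4{3\mu}\|s\circ u^x+x\circ u^s\|$.
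\end{itemize}
\end{lemma}
\begin{proof}
For $z'\in\cF(\mu)$, (\ref{mono}) applied to $z-z'$ gives $\ip z{z'}\le x^\T s+x'^\T s'$. The choice $z'=w(\mu)$ gives (i). The choice $z'=z(\mu)$ gives $\sum_jz_j/z_j(\mu)\le\gamma$. This proves (ii), since the two ratios there have product $x_is_i/\mu$. For (iii), let $g=s\circ u^x+x\circ u^s$. Then
\[
\frac{4\|g\|^2}{3\mu}\ge\sum_i\frac{g_i^2}{x_is_i}
=\sum_ix_is_i\Bigl(\frac{(u^x_i)^2}{x_i^2}+\frac{(u^s_i)^2}{s_i^2}\Bigr)+\ip uu
\ge\frac{3\mu}4\|u/z\|^2.\qedhere
\]
\end{proof}

The following example shows that straight steps cannot remove $L$, however their directions are chosen. It is a geometric form of the obstruction in \cite{mw}. For $\delta>0$ its solution is strictly complementary.

\begin{theorem}\label{lines}
Let $0\le\delta<1$ and $0<\epsilon<1$. Consider
\[
\min\{\tfrac12x_1^2+\delta x_1+x_2:x\ge0\}
\]
with the feasible central start $x^0=(1,1+\delta)$. Every polygonal path in the wide neighborhood from this start to a point with $x^\T s\le\epsilon$ has at least $\ln(1/\eta)/\ln(8W^4)$ segments, where $\eta=\max\{\delta,\sqrt\epsilon\}$.
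\end{theorem}
\begin{proof}
Here $s=(x_1+\delta,1)$. Cut the path at its first point with $x_1=\eta$. Up to that point $x_1\ge\delta$, so $x_1^2/W^2\le x_2\le2W^2x_1^2$. Take a segment from $x'$ to $x''$ with $t=x_1''/x_1'<1$. Its point $x=tx'+(1-t)x''$ has $x_1\le2x_1''$ and $x_2\ge tx_2'\ge x_1'x_1''/W^2$. Hence $x_1'x_1''/W^2\le8W^2(x_1'')^2$, and the segment divides $x_1$ by at most $8W^4$.
\end{proof}

\section{Infeasible predictor-corrector algorithm}

For $z\in\cN(\frac14,\mu)$, the tangent $\dot z=(\dot x,\dot s)$ is defined by
\begin{equation}\label{tangent}
B\dot z=\mu r,\qquad s\circ\dot x+x\circ\dot s=x\circ s.
\end{equation}
This system is nonsingular by Lemma \ref{basic}(iii). As with the indicators in \cite{mw}, we use $\dot z$ to guess whether a variable behaves like $1$, $\sqrt\mu$ or $\mu$. We make $n$ of the variables follow the guess exactly and let the equations determine the others.

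\begin{algorithm}\label{alg}{\ }\\
Data: $B$, $q$, $z^0$, and a target $\mu_f\in[0,\mu_0)$. Set $(z,\mu)=(z^0,\mu_0)$.\\
{\bf repeat}
\begin{itemize}
\item[] Step 1: If $\mu\le\mu_f$, return $z$.
\item[] Step 2: Solve (\ref{tangent}). For $i\le n$, let $k_i$ be an element of $\{0,1,2\}$ nearest to $2\dot x_i/x_i$, and put $k_{n+i}=2-k_i$.
\item[] Step 3: Find a set $J\subset\{1,\dots,2n\}$ of size $n$ such that
\begin{equation}\label{basis}
\|u/z\|_\infty\le2n\max_{j\in J}|u_j/z_j|\quad\mbox{for all }u\in\ker B.
\end{equation}
\item[] Step 4 (predictor): Define the arc $\tilde z(t)$ by
\begin{equation}\label{arc}
B\tilde z(t)=q+t^2\mu r,\qquad \tilde z_j(t)=z_jt^{k_j}\quad(j\in J).
\end{equation}
Find the least $\bar t\in[0,1]$ such that
\begin{equation}\label{test}
|\tilde z_j(t)-z_jt^{k_j}|\le\frac{z_jt^{k_j}}{20\sqrt n}
\quad\mbox{for all }j\le2n\mbox{ and }t\in[\bar t,1].
\end{equation}
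If $\bar t=0$, return $\tilde z(0)$. Otherwise replace $(z,\mu)$ by $(\tilde z(\bar t),\bar t^2\mu)$.
\item[] Step 5 (corrector): Solve (\ref{tangent}) at the new point and put $\sigma=1/(12\|\dot z/z\|)$. Solve
\[
B\Delta z=-\sigma\mu r,\qquad s\circ\Delta x+x\circ\Delta s=(1-\sigma)\mu e-x\circ s.
\]
Replace $(z,\mu)$ by $(z+\Delta z,(1-\sigma)\mu)$.
\end{itemize}
\end{algorithm}

By (\ref{basis}), the columns of $B$ outside $J$ are independent. So (\ref{arc}) has a unique solution, which is a polynomial of degree at most two in $t$ with $\tilde z(1)=z$.

\begin{lemma}
An iteration takes $\cO(n^3\ln2n)$ operations.
\end{lemma}
\begin{proof}
For Step 3 we use Knuth's exchange method \cite{knuth}. Let the columns of $Q\in\R^{2n\times n}$ be an orthonormal basis of $\{u/z:u\in\ker B\}$, and let $Q_J$ denote its rows in $J$. All $n\times n$ minors of $Q$ are at most $1$ in absolute value. Gram--Schmidt on the rows, always taking the largest residual, finds $J$ with $|\det Q_J|\ge(2n)^{-n/2}$. While $QQ_J^{-1}$ has an entry of absolute value above $2$, exchange the corresponding indices. Each exchange costs $\cO(n^2)$ and at least doubles $|\det Q_J|$. The process ends after $\cO(n\ln2n)$ exchanges, and then (\ref{basis}) holds. The other steps solve $\cO(1)$ linear systems and $4n$ quadratic inequalities in $t$.
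\end{proof}

\begin{theorem}\label{defined}
Every iteration starts with $z\in\cN(\frac18,\mu)$, and $\sigma=\Omega(1/\Lambda)$ in Step 5. If $\bar t=0$, then $\tilde z(0)$ solves (\ref{LCP}).
\end{theorem}
\begin{proof}
Let $z\in\cN(\frac18,\mu)$. By (\ref{test}) and $k_i+k_{n+i}=2$, every $t\in[\bar t,1]$ satisfies $\tilde z(t)\ge0$ and
\[
\|\tilde x(t)\circ\tilde s(t)-t^2\mu e\|\le\Bigl(\frac18+\frac98\Bigl(\frac1{10}+\frac1{400}\Bigr)\Bigr)t^2\mu\le\frac{t^2\mu}4.
\]
This proves the last claim, and shows that Step 5 starts in $\cN(\frac14,\mu)$.

In Step 5 we have $\Delta z=(1-\sigma)u-\sigma\dot z$, where $u\in\ker B$ and $s\circ u^x+x\circ u^s=\mu e-x\circ s$. Since $\dot x/x+\dot s/s=e$, we have $\sigma\le\sqrt2/12$. Lemma \ref{basic}(iii) gives $\|u/z\|\le\frac13$, so $\|\Delta z/z\|\le\frac5{12}$. Hence $z+\Delta z>0$, and its centrality error is
\[
\|\Delta x\circ\Delta s\|\le\frac{5\mu}4\cdot\frac12\Bigl(\frac5{12}\Bigr)^2\le\frac{(1-\sigma)\mu}8.
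\]

It remains to show that $\|\dot z/z\|=\cO(\Lambda)$. If $r=0$, apply Lemma \ref{basic}(iii) to $\dot z$. Otherwise apply it to $\dot z-z+z^*\in\ker B$, and use $\|z^*/z\|\le4\ip z{z^*}/(3\mu)$. This gives $\|\dot z/z\|=\cO(\sqrt n+\ip z{z^*}/\mu)$. By (\ref{wbound}) and Lemma \ref{basic}(i), $\ip z{z^*}=\cO(\rho^2n\mu)$.
\end{proof}

The residual is always $\mu r$. Thus $\cO(\Lambda L)$ iterations reduce both the residual and $\mu$ by the factor $2^{-L}$, for any $L\ge1$.

\section{Iteration bound}

A \emph{monomial} will mean a function $a\mu^{k/2}$ with $a>0$ and $k\in\{0,1,2\}$. A \emph{profile} is a continuous function on $(\mu_f,\mu_0]$ made of finitely many monomial pieces. For $C\ge1$, let $K_i(C)$ be the least number of pieces of a profile that is within a factor $C$ of $x_i(\mu)$ on $(\mu_f,\mu_0]$. Put
\[
K(C)=K_1(C)+\dots+K_n(C).
\]
This plays the role of the straight line complexity of \cite{adlnv}, with square-root pieces added.

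Fix $C$ with $K=K(C)<\infty$, and let $f_1,\dots,f_n$ be optimal profiles. Put $f_{n+i}=\mu/f_i$, $f_{2n+1}=1$ and $f_{2n+2}=\mu$. The linear space
\[
\cV=\{(z,\tau,\lambda)\in\R^{2n+2}:Bz=\tau q+\lambda r\}
\]
has dimension $n+2$. It contains $\hat z=(z,1,\mu)$ for every iterate $(z,\mu)$. By Lemma \ref{basic}(ii), at the start of an iteration each $\hat z_l$ is within a factor $3nC$ of $f_l(\mu)$.

\begin{lemma}\label{cells}
The interval $(\mu_f,\mu_0]$ can be divided into at most $3K+2$ intervals, called cells, with the following property. On each cell every $f_l$ is a monomial, and there are a set $I$ of $n+2$ indices and a matrix $U$ such that $p=Up_I$ for all $p\in\cV$, the columns of $U$ lie in $\cV$, and
\begin{equation}\label{tableau}
|U_{lj}|f_j(\mu)\le f_l(\mu)\quad\mbox{for all $l$, all $j\in I$, and all $\mu$ in the cell}.
\end{equation}
\end{lemma}
\begin{proof}
Let the columns of $V$ be a basis of $\cV$. For each set $I$ of $n+2$ independent rows of $V$ put
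\[
\Phi_I=\ln|\det V_I|-\sum_{j\in I}\ln f_j(\mu),\qquad \Phi=\max_I\Phi_I.
\]
As functions of $\ln\mu$ these are continuous and piecewise linear. Their slopes are multiples of $\frac12$ in $[-n-1,0]$.

Between breakpoints of the profiles, $\Phi$ is convex. Suppose that exactly $\beta$ of $f_1,\dots,f_n$ break at some point. There the slope of each $\Phi_I$ changes by at most $\beta$, because $f_if_{n+i}=\mu$. Taking an $I$ that attains the maximum just to the left of the point, we see that the slope of $\Phi$ falls by at most $\beta$. So the total fall of the slope is at most $K-n$, and its total rise is at most $(K-n)+(n+1)$. Hence $\Phi$ has at most $2K+2$ breakpoints besides those of the profiles. Together these points define at most $3K+2$ cells.

On a cell, $\Phi$ and all $\Phi_I$ are affine in $\ln\mu$. A set $I$ that attains the maximum at an interior point therefore attains it throughout. Put $U=VV_I^{-1}$. For $l\notin I$, Cramer's rule gives $|U_{lj}|=|\det V_{I-j+l}|/|\det V_I|$, so (\ref{tableau}) follows from maximality. For $l\in I$ it is trivial.
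\end{proof}

The algorithm knows neither the cells nor the sets $I$. The next lemma shows that one arc nevertheless crosses all of a cell except its ends. Put
\[
D=9n^2C^2,\qquad \delta=\frac1{5000n^3D},\qquad \Gamma=\frac{3nD}\delta.
\]

\begin{lemma}\label{long}
Let a cell have endpoints $0\le\mu^-<\mu^+$. If an iteration starts with $\Gamma^2\mu^-\le\mu\le\mu^+/\Gamma^2$, then $\bar t^2\mu\le\Gamma^2\mu^-$.
\end{lemma}
\begin{proof}
On the cell write $f_l(\nu)=a_l\nu^{m_l/2}$. Let $t\in(0,1]$ satisfy $\nu:=t^2\mu\ge\Gamma^2\mu^-$. We must prove the inequality in (\ref{test}) for this $t$. Define the matrix $M(t)$ by
\[
M(t)_{lj}=U_{lj}\,\frac{\hat z_jt^{m_j}}{\hat z_lt^{m_l}}\qquad(j\in I).
\]
Then $|M(t)_{lj}|\le D|U_{lj}|f_j(\nu)/f_l(\nu)\le D$. If $m_j=m_l$, the entry does not depend on $t$. If $m_j\ne m_l$, then (\ref{tableau}) at $\Gamma^2\nu$ or at $\nu/\Gamma^2$ gives $|M(t)_{lj}|\le D/\Gamma$. There are $n+2\le3n$ columns, and $\hat z=U\hat z_I$. In the row-sum norm we obtain
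\begin{equation}\label{M}
\begin{gathered}
M(1)e=e,\qquad \|M(t)\|_\infty\le3nD,\\
\sum_{j:\,m_j\ne m_l}|M(t)_{lj}|\le\delta,\qquad \|M(t)-M(1)\|_\infty\le2\delta.
\end{gathered}
\end{equation}
We also use that every $p\in\cV$ can be written as
\begin{equation}\label{split}
p=\alpha\hat z+\beta(\dot z,0,\mu)+(u,0,0),
\end{equation}
with $\alpha=p_{2n+1}$, $\beta=p_{2n+2}/\mu-\alpha$ and $u\in\ker B$.

First, we show that Step 2 finds the right exponents. Take $p=U(m_j\hat z_j)_{j\in I}$. By (\ref{M}),
\[
|p_l/\hat z_l-m_l|=\Bigl|\sum_jM(1)_{lj}(m_j-m_l)\Bigr|\le2\delta.
\]
As $m_{2n+1}=0$ and $m_{2n+2}=2$, we have $|\alpha|\le2\delta$ and $|\beta-2|\le4\delta$ in (\ref{split}). Divide (\ref{split}) by $\hat z$ and add entries $i$ and $n+i$. Since $m_i+m_{n+i}=2$, this gives $|u_i^x/x_i+u_i^s/s_i|\le12\delta$. Lemma \ref{basic}(iii) yields $\|u/z\|\le18\delta\sqrt n$, so $|\beta\dot z_j/z_j-m_j|\le22\delta\sqrt n$. By the choice of $\delta$, it follows that $\|\dot z/z\|_\infty\le2$ and $|2\dot z_j/z_j-m_j|<\frac12$. Hence $k_j=m_j$ for $j\le2n$.

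Second, we show that the entries in $\hat J=J\cup\{2n+1,2n+2\}$ control all others. Let $p\in\cV$ satisfy $|p_l|\le\hat z_l$ on $\hat J$. In (\ref{split}) we then have $|\alpha|\le1$, $|\beta|\le2$, and $|u_j/z_j|\le6$ on $J$. By (\ref{basis}), $\|p/\hat z\|_\infty\le5+12n\le17n$. Let $S(t)$ consist of the rows of $M(t)$ in $\hat J$. For $y\in\R^I$, apply this bound to a multiple of $U(\hat z_I\circ y)$. The rows of $U$ in $I$ form the identity, so $\|y\|_\infty\le17n\|S(1)y\|_\infty$. Since $34n\delta\le\frac12$, (\ref{M}) gives
\begin{equation}\label{inverse}
\|y\|_\infty\le34n\|S(t)y\|_\infty\quad\mbox{for all }y\in\R^I.
\end{equation}

Finally, take $p=(\tilde z(t),1,t^2\mu)\in\cV$ and put $v_l=p_l/(\hat z_lt^{m_l})$. Then $v=M(t)v_I$, and $v_{\hat J}=e$ by (\ref{arc}). For $y=v_I-e$ we get $S(t)y=(S(1)-S(t))e$, so $\|y\|_\infty\le68n\delta$ by (\ref{inverse}). Therefore
\[
\|v-e\|_\infty\le\|M(t)y\|_\infty+\|(M(t)-M(1))e\|_\infty\le206n^2D\delta\le\frac1{20\sqrt n}.
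\]
This is the inequality in (\ref{test}).
\end{proof}

\begin{theorem}\label{main}
For every $C\ge1$, Algorithm \ref{alg} stops after
\[
\cO\bigl(\Lambda K(C)\ln(2nC)\bigr)
\]
iterations. If $\mu_f=0$, the point returned is an exact solution of (\ref{LCP}).
\end{theorem}
\begin{proof}
Fix a cell. By Lemma \ref{long}, at most one iteration starts with $\mu\in[\Gamma^2\mu^-,\mu^+/\Gamma^2]$. If $\mu^-=0$, that iteration has $\bar t=0$. The rest of the cell consists of at most two intervals, whose total length in $\ln\mu$ is at most $4\ln\Gamma$. By Theorem \ref{defined}, $\cO(\Lambda\ln\Gamma)$ iterations start there. Now sum over the cells of Lemma \ref{cells} and use $\ln\Gamma=\cO(\ln(2nC))$.
\end{proof}

\section{Polynomiality}

We now estimate $K(C)$. Write $a\lesssim b$ if $a\le(2n\rho W)^{\cO(1)}b$, with an absolute constant in the exponent. Write $a\approx b$ if $a\lesssim b\lesssim a$. Where a statement does not involve $W$, we take $W=2$. In a maximum or minimum of monomials, terms that vanish identically or have a zero denominator are omitted.

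\begin{lemma}\label{maxmin}
Let $f$ be built from finitely many monomials by maxima and minima. If at most $N$ distinct ones among them are constant or linear, then $f$ is a profile with at most $2N+1$ pieces.
\end{lemma}
\begin{proof}
Both $f$ and $\mu/f$ are continuous and nondecreasing. So $f$ agrees with a given constant, or a given multiple of $\mu$, on a single interval. By continuity, two maximal square-root pieces cannot be adjacent.
\end{proof}

\subsection{Separable objectives}

A \emph{circuit} of $A$ is a nonzero vector of minimal support in $\ker A$. The circuit imbalance $\kappa$ is the largest ratio between the absolute values of two nonzero entries of a circuit, with $\kappa=1$ if there are no circuits. If $A$ is totally unimodular, then $\kappa=1$. Every $h\in\ker A$ is a sum of at most $n$ circuits whose nonzero entries have the same signs as the corresponding entries of $h$ \cite{rock}.

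\begin{theorem}\label{separable}
If $H$ is diagonal, Algorithm \ref{alg} with $\mu_f=0$ solves (\ref{QP}) exactly in $\cO(\Lambda n^2\ln(2n\rho\kappa))$ iterations. This is $\cO(n^{2.5}\ln(2n\kappa))$ for a feasible start, and $\cO(n^3\ln(2n\kappa))$ for a start with $\rho=1$.
\end{theorem}
\begin{proof}
In this proof $\lesssim$ also hides a fixed power of $\kappa$. Define the following functions of $\mu$:
\[
\alpha_j=\max\Bigl\{x_j^*,\frac{\mu x_j^0}{\mu_0}\Bigr\},\qquad
\beta_j=\min\Bigl\{\frac\mu{s_j^*},\frac{\mu_0}{s_j^0},\sqrt{\frac\mu{H_{jj}}}\Bigr\}.
\]
For a circuit $g$ and an index $i$ put
\[
\gamma_g=\min\Bigl\{\min_{g_j\ne0}\beta_j,\ \min_{g_j<0}\alpha_j\Bigr\},\qquad
f_i=\max\Bigl\{\alpha_i,\ \max_{g:\,g_i>0}\gamma_g\Bigr\}.
\]
By Lemma \ref{maxmin}, $f_i$ has at most $8n+1$ pieces. By Theorem \ref{main}, it suffices to show that $x_i(\mu)\approx f_i(\mu)$.

Write $w(\mu)=(w^x,w^s)$ and $z(\mu)-w(\mu)=u=(h,Hh+A^\T y)$ with $Ah=0$. By (\ref{wbound}),
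\[
\alpha_j/\rho\le w_j^x\le2\alpha_j,\qquad w_j^s\approx\max\{s_j^*,\mu s_j^0/\mu_0\}.
\]
By (\ref{wbound}) and Lemma \ref{basic}(i), the products $x(\mu)^\T w^s$, $s(\mu)^\T w^x$ and $(w^x)^\T w^s$ are all $\lesssim\mu$. Hence $w_j^s|h_j|\lesssim\mu$. Also
\[
2h^\T Hh=\ip uu\le\ip{z(\mu)}{z(\mu)}+\ip{w(\mu)}{w(\mu)}\lesssim\mu.
\]
Since $H$ is diagonal, these bounds give $|h_j|\lesssim\beta_j$ for all $j$.

If $h_i\le0$, then $x_i(\mu)\le2\alpha_i$. If $h_i>0$, some circuit $g$ in the decomposition of $h$ has $g_i\ge h_i/n$. Then $h_i\le n\kappa|h_j|$ whenever $g_j\ne0$, and $|h_j|\le w_j^x$ whenever $g_j<0$. So $h_i\lesssim\gamma_g$. In both cases $x_i(\mu)\lesssim f_i$.

Conversely, Lemma \ref{basic}(ii) applied to $w(\mu)$ gives $\alpha_i\lesssim x_i(\mu)$. Take a circuit $g$ with $g_i>0$, scaled so that $\|g\|_\infty=\gamma_g/\rho$. Then $w^x+g\ge0$ and $|g_j|\le\beta_j$ for all $j$. As $Ag=0$,
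\[
s_i(\mu)g_i\le s(\mu)^\T(w^x+g)=s(\mu)^\T w^x+(w^s)^\T g+h^\T Hg\lesssim\mu.
\]
Thus $\gamma_g\le\rho\kappa g_i\lesssim x_i(\mu)$.
\end{proof}

In particular, the number of operations is polynomial in $n$ alone for separable convex quadratic programs with totally unimodular constraints.

\subsection{General objectives}

Call $z$ an \emph{$(i,\mu)$-witness} if $z\in\cF(\mu)$, $x^\T s\le Wn\mu$ and $x_is_i\ge\mu/W$. By Lemma \ref{basic}(ii), a witness has $x_i\approx x_i(\mu)$. Let
\[
\cP=\Bigl\{z\in\bigcup_{0\le\mu\le\mu_0}\cF(\mu):\ \ip z{z^0}\le(W+2\rho)n\mu_0\Bigr\}.
\]
This is a polytope with at most $2n+3$ facets. If $r\ne0$, define the affine function $\ell$ on $\cP$ by $Bz=q+\ell(z)r$. If $r=0$, put $\ell=0$. Define
\[
G(z)=\ip uu+\ip z{z^*}+\ell(z),\qquad\mbox{where }u=z-w(\ell(z))\in\ker B.
\]
By (\ref{mono}), $G$ is a convex quadratic function on $\cP$ whose three terms are nonnegative. It replaces $x^\T s$, which need not be convex when the residual varies.

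\begin{lemma}\label{gap}
Every $(i,\mu)$-witness lies in $\cP$ and has $G(z)\lesssim\mu$. For all $z\in\cP$ and $\mu,\nu\in(0,\mu_0]$,
\begin{equation}\label{lower}
x_i(\mu)\gtrsim\frac{\mu x_i}{\mu+G(z)},\qquad x_i(\mu)\gtrsim\min\{1,\mu/\nu\}\,x_i(\nu).
\end{equation}
\end{lemma}
\begin{proof}
A witness has $\ip z{w(\mu)}\le(W+2\rho)n\mu$ by Lemma \ref{basic}(i). Since $w(\mu)\ge(\mu/\mu_0)z^0$ and $w(\mu)\ge z^*/\rho$, this gives $z\in\cP$ and $\ip z{z^*}\lesssim\mu$. Also $\ell(z)\le\mu$, and $\ip uu\le\ip zz+4\rho n\ell(z)\lesssim\mu$.

Now let $z,z'\in\cP$, and write $z=u+w$ and $z'=u'+w'$ as in the definition of $G$. Then
\[
\ip z{z'}=\ip u{u'}+\ip z{w'}+\ip w{z'}-\ip w{w'}.
\]
Here $2\ip u{u'}\le\ip uu+\ip{u'}{u'}$ by (\ref{mono}), and $\ip w{w'}\ge0$. Moreover $\ip z{w'}\le\ell(z')\ip z{z^0}/\mu_0+\ip z{z^*}$, and likewise for $\ip w{z'}$. Hence $\ip z{z'}\lesssim G(z)+G(z')$. The choice $z'=z(\mu)$ gives the first inequality in (\ref{lower}). The second is the case $z=z(\nu)$.
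\end{proof}

\begin{lemma}\label{faces}
Fix $i$. Suppose that finitely many polytopes in $\cP$ have $N$ nonempty faces in total, and that their union contains an $(i,\mu)$-witness for every $\mu\in(\mu_f,\mu_0]$. Then $K_i(C)\le8N+1$ for some $C\lesssim1$.
\end{lemma}
\begin{proof}
By Lemma \ref{gap}, $x_i(\mu)\approx\max\mu x_i/(\mu+G(z))$, where $z$ ranges over the union. Fix one polytope $\cQ$, and let $\xi$ be the value of $x_i$ at a minimizer of $G$ on $\cQ$. Call $z\in\cQ$ \emph{efficient} if $x_i\ge\xi$ and $z$ minimizes $G$ among the points of $\cQ$ with the same $x_i$. The maximum over $\cQ$ is attained at an efficient point. By convexity, $G$ is a nondecreasing function of $x_i$ on the efficient points.

For a face of $\cQ$, consider its points $z$ with $x_i\ge\xi$ for which $-\nabla G(z)$ lies in the sum of $\R e_i$ and the normal cone of that face. They form a polytope. By the optimality conditions, the union of these polytopes over all faces is the set of efficient points. Replace each nonempty one by a segment joining points with its least and greatest $x_i$. This does not change the set of pairs $(x_i,G)$.

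On such a segment, $x_i=a_0+a_1t$ and $G=g_0+g_1t+g_2t^2$ for $0\le t\le1$, with all five coefficients nonnegative. Put
\[
t_\nu=\min\{1,\nu/g_1,\sqrt{\nu/g_2}\},\qquad \phi(\nu)=\max\{a_0,a_1t_\nu\}.
\]
Then
\[
\frac{\phi(\nu)}3\le\max_{0\le t\le1}\frac{a_0+a_1t}{1+(g_1t+g_2t^2)/\nu}\le2\phi(\nu).
\]
The lower bound comes from $t=t_\nu$. The upper bound holds because $t$ divided by the denominator is at most $t_\nu$.

Take $\nu=\mu+g_0$, which is within a factor $2$ of $\max\{\mu,g_0\}$. The function $\phi(\nu)$ is nondecreasing and $\phi(\nu)/\nu$ is nonincreasing. So the maximum of $\mu x_i/(\mu+G)$ on the segment is within an absolute factor of
\[
\min\{\phi(\mu),\ \mu\phi(g_0)/g_0\}.
\]
This expression uses at most four constant or linear monomials. Take the maximum over the at most $N$ segments and apply Lemma \ref{maxmin}.
\end{proof}

\begin{theorem}\label{finite}
Let $\mu_f=0$.
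\begin{itemize}
\item[(i)] Algorithm \ref{alg} solves (\ref{LCP}) exactly in $\cO(\Lambda n4^n\ln(2n\rho))$ iterations.
\item[(ii)] Let $r=0$. For each $i$, suppose that $\pi_i$ line segments contain, for every $\mu\in(0,\mu_0]$, a feasible point with $x\circ s=\mu e_i$. Then the number of iterations is $\cO(\sqrt n\ln(2n)\sum_i\pi_i)$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma \ref{faces} and Theorem \ref{main}. For (i) use $\cP$, which contains the central path and has at most $2^{2n+3}$ faces. For (ii) use the intersections of the segments with $\cP$, which have at most three nonempty faces each.
\end{proof}

\begin{remark}
Part (ii) compares the algorithm with complementary pivoting. In a nondegenerate problem the solution is unique. So the pivoting path that leaves it by dropping the condition $x_is_i=0$ ends in a ray. On that ray $x_is_i$ is unbounded by Lemma \ref{basic}(ii). Hence the number of edges of this path can serve as $\pi_i$.

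By part (i), the problems of Theorem \ref{lines} are solved in $\cO(1)$ iterations, uniformly in $\delta$. The choice of arc matters here. For $\delta=0$ the ellipse of \cite{yang,yy} has $\dot x_1=x_1/2$ and $\ddot x_1=-x_1/4$, so it divides $x_1$ by at most $4$.
\end{remark}

\subsection{Arcs of higher degree}

An \emph{arc of degree $d$} is a curve $P(t)/\tau(t)$ on a bounded interval, where $\tau>0$ and the entries of $P$ are real polynomials of degree at most $d$, as is $\tau$. Segments have degree one. The ellipses of \cite{yy} have degree two in $t=\tan(\alpha/2)$. Taylor and Pad\'e approximations of the path are also arcs in this sense.

\begin{theorem}\label{degree}
Suppose that $T$ arcs of degree $d\ge1$ lie in the wide neighborhood, and that their union meets $\cW(\mu)$ for every $\mu\in(\mu_f,\mu_0]$. Then $K(C)=\cO(n^3d^2T)$ for some $C$ with $\ln C=\cO(d^2\ln(2n\rho W))$. Consequently, Algorithm \ref{alg} stops after
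\[
\cO\bigl(\Lambda n^3d^4\,T\ln(2n\rho W)\bigr)
\]
iterations.
\end{theorem}
\begin{proof}
Fix an arc. Write $BP=\tau q+\lambda r$, where $\lambda$ is a polynomial of degree at most $d$, and put $\hat P=(P,\tau,\lambda)\in\cV$. If $r=0$, we take $\lambda=0$ and leave this entry out of the estimates below. All other entries are positive on the arc.

First, we split the arc into parts on which every entry behaves like a power. This is a standard device for polynomials; compare \cite{crw}. The entries have $\cO(nd)$ complex roots in total. For real $t$, let $t_0$ be the nearest point among $0$ and the real parts of these roots, and put $\omega=|t-t_0|$. Every root $\zeta$ has $|t-\zeta|\ge\omega$. By the triangle inequality, $|t-\zeta|$ is within a factor $2$ of $\max\{\omega,|t_0-\zeta|\}$. So the arc splits into $\cO(n^2d^2)$ parts with the following property. On each part, $t_0$ and the sign of $t-t_0$ are fixed, and each $\hat P_j$ is within a factor $2^d$ of $a_j\omega^{m_j}$ for some $a_j>0$ and $m_j\in\{0,\dots,d\}$.

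Fix a part, and let $\omega^-\le\omega^+$ be the endpoints of its range of $\omega$. The values $\mu$ for which it meets $\cW(\mu)$ form an interval $E$. We claim that on $E$ each $x_i(\mu)$ is within a factor $R^{\cO(d)}$ of a monomial. Here $R=(2^dn\rho W)^{c_0}$, and $c_0$ is a large absolute constant. Points of $\cW(\mu)$ have $z\approx z(\mu)$, so it suffices to approximate $x_i$ along the part.

If $\omega^+\le R^2\omega^-$, then $x_i$ varies by a factor $R^{\cO(d)}$, and a constant will do. So let $\omega^+>R^2\omega^-$. The products $P_iP_{n+i}$, and $\tau\lambda$ if $r\ne0$, stay within a factor $W^2$ of one another. For large $c_0$ this forces them to have a common exponent $m$. Write $m_\tau$ for the exponent of $\tau$. Up to constant multiples and factors $2^{\cO(d)}W$, we then have $x_i=\omega^{m_i-m_\tau}$ and $\mu=\omega^{m-2m_\tau}$. The claim follows once we show that
\begin{equation}\label{three}
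m_i\in\{m_\tau,\ m/2,\ m-m_\tau\}.
\end{equation}

Second, we prove (\ref{three}). Put $\omega_*=\omega^+/R$, and let $z\in\cW(\mu)$ be the point of the part at $\omega_*$. Scale $\hat P$ so that $\tau=1$ there, and expand
\[
\hat P=\sum_{l=0}^dp^l(\omega/\omega_*)^l,\qquad p^l\in\cV.
\]
By Lagrange interpolation, a polynomial of degree at most $d$ that is bounded by $1$ on $[1,2]$ has coefficients at most $2^{\cO(d)}$ in absolute value. Apply this to $\hat P_j$ after rescaling, on $[\omega_*/R,2\omega_*/R]$ for $l<m_j$ and on $[R\omega_*/2,R\omega_*]$ for $l>m_j$. We find that $p_j^l/\hat P_j(\omega_*)$ is within distance $2^{\cO(d)}/R$ of $0$ if $l\ne m_j$. Hence it is within such a distance of $1$ if $l=m_j$.

Suppose that (\ref{three}) fails for some $i$, and let $p=p^{m_i}-p^{m-m_i}$. Neither $m_i$ nor $m-m_i$ is the exponent of $\tau$ or of $\lambda$. So $|p_{2n+1}|$ and $|p_{2n+2}|/\mu$ are at most $2^{\cO(d)}/R$. Cancel these two entries by subtracting multiples of that size of $(z,1,\mu)$ and $(z^*,1,0)$, which lie in $\cV$. This leaves a vector $(u,0,0)$ with $u\in\ker B$.

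We have $z^*\le\rho w(\mu)\lesssim z(\mu)\lesssim z$. Therefore $u_j/z_j$ is within distance $\eta$ of $1$ if $m_j=m_i$, of $-1$ if $m_j=m-m_i$, and of $0$ otherwise, where $\eta\lesssim2^{\cO(d)}/R$. Every complementary pair has the limiting values $\pm(1,-1)$ or $(0,0)$, and pair $i$ has $(1,-1)$. For large $c_0$,
\[
\tfrac12\ip uu\le-\mu/W+3\eta nW\mu<0.
\]
This contradicts (\ref{mono}) and proves the claim.

Finally, we assemble a continuous profile. Let $E$ have endpoints $\mu^-\le\mu^+$, and let $g$ be the monomial found for $x_i$ on $E$. Put
\[
g_E(\mu)=\min\{g(\mu^+),\ g(\mu),\ \mu g(\mu^-)/\mu^-\}.
\]
This equals $g$ on $E$. By the second inequality in (\ref{lower}), it is at most $R^{\cO(d)}x_i(\mu)$ everywhere. The intervals $E$ of all $\cO(n^2d^2T)$ parts cover $(\mu_f,\mu_0]$. So $\max_Eg_E$ is within a factor $R^{\cO(d)}$ of $x_i(\mu)$ there. By Lemma \ref{maxmin} it has $\cO(n^2d^2T)$ pieces. Sum over $i$ and apply Theorem \ref{main}.
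\end{proof}

\begin{remark}
For $T$ straight segments, Lemma \ref{faces} gives the sharper bound $\cO(\Lambda nT\ln(2n\rho W))$. With a feasible start this is the factor $\cO(n^{1.5}\ln n)$ that \cite{adlnv} obtained for linear programming.
\end{remark}

\section{Conclusions}

In convex quadratic programming, the gain from straight segments to parabolas is unbounded, already with two variables. The further gain from parabolas to arcs of degree $d$ is at most polynomial in $n$ and $d$, for a feasible start or one that dominates a solution. Algorithm \ref{alg} finds suitable parabolas from a tangent and a well-conditioned basis. It stops at an exact solution without assuming strict complementarity, and for separable objectives its iteration bound depends only on the constraint matrix.

\end{document}
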